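# Minimal and least σ-fields for flexible sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Flexible Sufficient Dimension Reduction (FSDR) summarizes the explanatory variables by linear combinations of their univariate transformations. The main theorem of Guo, Hou and Zhu (2022) asserts that one FSDR σ-field is contained in all the others, and that its generating pair is essentially unique. We show that this theorem is false, so it has no proof at full strength, simple or otherwise. The running example of their article is a counterexample. We then give a short, self-contained proof of a corrected version. Under a product condition on the explanatory variables and a regularity condition on the transformations, generating pairs are identifiable and every FSDR σ-field contains a minimal one. The proof minimizes an integer and uses neither decreasing chains nor Zorn's Lemma. We also determine exactly when the minimal σ-field is unique.

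**MSC2020 subject classifications:** Primary 62B05; secondary 62J02, 39B22.

**Keywords and phrases:** Univariate transformation, sufficient predictor, counterexample, identifiability, Pexider equation.

## 1. Introduction

Regression on many explanatory variables becomes tractable when the response $Y$ depends on $X=(X_1,\dots,X_p)^T$ through a few summaries. In *Sufficient Dimension Reduction* (SDR), introduced by Li [4], the summaries are linear. Wang et al. [7] first apply a monotone transformation to each variable. Wang and Zhu [8] allow general transformations, which gives the *flexible SDR* model

$$Y\perp\!\!\!\perp X\mid B^T\phi(X),\qquad \phi(X)=(\phi_1(X_1),\dots,\phi_p(X_p))^T. \tag{1}$$

Lee et al. [3] compare arbitrary reductions through their σ-fields. We call $\mathcal G\subseteq\sigma(X)$ *sufficient* if $Y\perp\!\!\!\perp X\mid\mathcal G$. The smallest sufficient σ-field is the *central σ-field*.

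Guo, Hou and Zhu [2] combine these ideas by studying the *FSDR σ-fields* $\sigma_{B,\phi}=\sigma(B^T\phi(X))$ that satisfy (1). Two notions must be distinguished here. A member of a class is *least* if it is contained in every member, and *minimal* if it properly contains no member. The main result [2, Theorem 2] claims that a certain class of FSDR σ-fields has a least member. Its proof ends with Zorn's Lemma, which can supply only a minimal one.

This gap cannot be filled. Let $X_1,X_2,\epsilon$ be independent standard normal variables, and let

$$Y=I(X_1>X_2)+\epsilon .$$

Each of $S=X_1-X_2$ and $T=e^{X_1}-e^{X_2}$ generates a member of the class. Suppose $f_1(X_1)+f_2(X_2)=g(S)=h(T)$ almost surely. Since $t=e^{x_2}(e^s-1)$, the map $x\mapsto(s,t)$ is a diffeomorphism from $\{x_1>x_2\}$ onto $(0,\infty)^2$. Thus $g(s)=h(t)$ for almost all $s,t>0$, and $f_1+f_2$ is almost everywhere constant on that half-plane. The half-plane contains $(r,\infty)\times(-\infty,r)$ for every $r$, so $f_1$ and $f_2$ are almost everywhere constant. Hence any $\sigma_{B,\phi}$ contained in both $\sigma(S)$ and $\sigma(T)$ is trivial, and is not sufficient.

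In this article, we determine which parts of the theorem fail and prove a corrected version. Several ingredients come from earlier work. The partition of the indices is that of [2]. So are the ideas of fixing coordinates and translating along $\operatorname{span}(B)^\perp$, which appear in pointwise form in their Lemmas 1 and 2. The resulting functional equation is of Pexider type; see Aczél [1] and Radó and Baker [5]. Our coarsest univariate transformations are the purification of a function of several variables, as in Vershik and Haböck [6]. The description of the central σ-field by the conditional law of $Y$ can be found in Zeng and Bura [9]. We prove the forms of these facts that we use. Wang et al. [7] already noted that transformations need not be unique, but the alternatives in their example generate the same σ-field.

Section 2 presents the counterexamples, and Section 3 the corrected theorems. Section 4 discusses the consequences. The proofs are collected in Appendix A.

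## 2. Nonexistence of the least FSDR σ-field

Let $Y$ be real-valued and $p\ge2$. All functions are Borel, and random variables and σ-fields are compared modulo null sets. Write $X_{(-i)}$ for $X$ with its $i$-th entry removed.

By separability of $L^1(P_X)$, every sub-σ-field of $\sigma(X)$ is generated by countably many events $F_n$, and hence by the single bounded variable $\sum_n3^{-n}I(F_n)$. Choose a bounded $m(X)$ that generates the same σ-field as the variables $P(Y\le r\mid X)$, $r\in\mathbb Q$. By the definition of conditional independence,

$$\mathcal G\subseteq\sigma(X)\text{ is sufficient}\iff m(X)\text{ is }\mathcal G\text{-measurable}. \tag{2}$$

The hypotheses of [2] are the following.

**Assumption 1.** *Some σ-finite measure dominates all the conditional laws $P_{X|Y}(\cdot\mid y)$.*

**Assumption 2.** *For each $i$, any two nonempty supports of conditional laws of $X_{(-i)}$ given $X_i$ intersect.*

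For a matrix $B$ with $p$ rows, put

$$\mathcal I_B=\{i:e_i\in\operatorname{span}(B)\},\qquad \mathcal K_B=\{k:B^Te_k=0\},$$

and let $\mathcal J_B$ consist of the remaining indices. Then $\operatorname{span}(B)=\mathbb R^{\mathcal I_B}\oplus\operatorname{span}(A)$, where $A$ has linearly independent columns in $\mathbb R^{\mathcal J_B}$ and $\operatorname{span}(A)$ contains no coordinate vector. Consequently,

$$\sigma_{B,\phi}=\sigma\big(\phi_i(X_i),\ i\in\mathcal I_B;\ \ A^T\phi_{\mathcal J_B}(X_{\mathcal J_B})\big). \tag{3}$$

We always take $\phi_i(X_i)$ to be nonconstant for $i\notin\mathcal K_B$. If it is constant, we replace the $i$-th row of $B$ by zero, which preserves $\sigma_{B,\phi}$ and does not enlarge $\mathcal J_B$. The case $B=0$ is allowed. The class studied in [2] is

$$\mathcal A=\{\sigma_{B,\phi}\text{ sufficient}:\ \text{the support of }\phi_j(X_j)\text{ is an interval for }j\in\mathcal J_B\}.$$

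Under Assumptions 1 and 2, [2, Theorem 2] makes two claims. First, $\mathcal A$ has a least member. Second, all generating pairs of that member have the same column space, and their transformations agree up to one-to-one maps on $\mathcal I_B$ and affine maps on $\mathcal J_B$. Each claim fails, and the first still fails if "least" is weakened to "minimal".

**Theorem 1.** *Let $\epsilon$ be a nondegenerate centered normal variable independent of $X$. Assumptions 1 and 2 hold in each of the following models.*

*(a) Let $p\ge3$, let $X$ have a density that is positive exactly on a product of open intervals, and let*

$$Y=X_1^2/(\sin X_2+X_3^2+2)+\epsilon .$$

*Then*

$$\mathcal G_1=\sigma\big(X_1^2,\ \sin X_2+X_3^2\big)\quad\text{and}\quad \mathcal G_2=\sigma\Big(\log\frac{2+\sin X_2}{X_1^2},\ \log\frac{X_3^2}{X_1^2}\Big)$$

*belong to $\mathcal A$, and no FSDR σ-field is contained in both. Thus $\mathcal A$ has no least member.*

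*(b) Let $X_1,X_2$ be independent geometric variables on $\mathbb N_0=\{0,1,\dots\}$. Let $Y=M(X)+\epsilon$, where $M(n+1,0)=M(n,1)$ for all $n$, and no other two values of $M$ coincide. Then $\mathcal A$ has no minimal member.*

*(c) Let $X$ be uniform on the unit disc, let $\rho(x)=\max(x-3/4,0)$, and let $Y=\rho(X_1)-\rho(X_2)+\epsilon$. Then $\mathcal A$ has a least member, but it has generating pairs of ranks one and two, both satisfying the interval condition.*

Part (a) includes the running example of [2], which is also their simulation Model 1. It remains valid if σ-fields are not completed, because exact inclusion implies inclusion modulo null sets. Requiring smoothness does not help: when $X$ is uniform on $(1,2)^p$, the regression function and all the transformations in (a) are bounded and analytic.

## 3. Existence of minimal FSDR σ-fields

We strengthen the two support conditions of [2] so that they control null sets. Assumption 1 will not be needed.

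**Assumption 3.** *The measures $P_X$ and $P_{X_1}\otimes\cdots\otimes P_{X_p}$ have the same null sets.*

This holds whenever $X$ has a density that is positive exactly on a product set, as in all five simulation models of [2].

Call $(B,\phi)$ *regular* if, for each $j\in\mathcal J_B$, the support of $\phi_j(X_j)$ is an interval and every subset of that interval with positive Lebesgue measure has positive probability. Atoms are permitted. Let $\mathcal A_r\subseteq\mathcal A$ be the class of sufficient σ-fields that have a regular generating pair. It contains $\sigma(X)$, and the next proposition shows that it accommodates smooth and spline transformations.

**Proposition 2.** *Suppose that, for each $j\in\mathcal J_B$, $X_j$ has a density that is positive exactly on an open interval, and $\phi_j$ is locally Lipschitz there. Then $(B,\phi)$ is regular.*

We first state the corrected identifiability result. It applies to every member of $\mathcal A_r$.

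**Theorem 3.** *Suppose Assumption 3 holds, $(B,\phi)$ is regular, and $\sigma_{C,\psi}\subseteq\sigma_{B,\phi}$. Then there are an invertible matrix $U=\operatorname{diag}(u_1,\dots,u_p)$ and constants $v_j$ such that*

$$\begin{aligned}
&\operatorname{span}(UC)\subseteq\operatorname{span}(B),\\
&\sigma(\psi_i(X_i))\subseteq\sigma(\phi_i(X_i))&&\text{for }i\notin\mathcal K_C,\\
&\psi_j(X_j)=u_j\phi_j(X_j)+v_j&&\text{for }j\in\mathcal J_B\setminus\mathcal K_C .
\end{aligned}$$

*If both pairs are regular and $\sigma_{C,\psi}=\sigma_{B,\phi}$, then both inclusions are equalities, and $B$ and $C$ have the same rank and the same partition of the indices.*

Since $C^T\psi=(UC)^T(U^{-1}\psi)$, the matrix $U$ only records the scales of the transformations. It cannot be omitted, as the identity $X_1+X_2=X_1-(-X_2)$ shows. Theorem 3 lets us define the *dimension* of a member of $\mathcal A_r$ as the rank of $B$ in any regular generating pair.

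We now state the corrected existence result. An *additive function* is a random variable of the form $\sum_if_i(X_i)$.

**Theorem 4.** *Suppose Assumption 3 holds.*

*(i) Every member of $\mathcal A_r$ contains a minimal member of $\mathcal A_r$. Some minimal member has the lowest dimension in $\mathcal A_r$.*

*(ii) The class $\mathcal A_r$ has a least member if and only if, for any two members, the additive functions measurable with respect to both generate a sufficient σ-field.*

Part (ii) says that a shortage of common additive functions, as in Section 1, is the only obstruction. When the least member exists, it has the lowest dimension by (i), and Theorem 3 identifies its regular generating pairs. This happens, for example, when the central σ-field itself lies in $\mathcal A_r$, as in Models 2 and 4 of [2].

Theorem 1 explains the departures from the original statement. In (a), Assumption 3 holds and both pairs are regular, so "minimal" cannot be replaced by "least" in Theorem 4(i). In (b), Assumption 3 holds, so $\mathcal A_r$ cannot be replaced by $\mathcal A$ there. In (c), both pairs are regular, so Assumptions 1 and 2 cannot replace Assumption 3 in Theorem 3.

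## 4. Discussion

Flexible SDR does not in general have a canonical target, even for analytic regression functions of independent variables. Theorems 3, 5 and 6 of [2] are formulated in terms of the least σ-field, so they require at least its existence as an additional hypothesis. In their Model 1, both $\mathcal G_1$ and $\mathcal G_2$ are sufficient and two-dimensional, although their column spaces differ. A population criterion that measures only sufficiency cannot choose between them.

Two questions remain. The first is whether Theorem 4(i) holds under Assumption 2 in place of Assumption 3, which Theorem 1(c) does not decide. The second is how an estimator should select among several minimal σ-fields.

## Appendix A: Proofs of the theorems and propositions

Once $m$ is fixed, (2) expresses sufficiency in terms of null sets alone. Inclusions of σ-fields also depend only on null sets, and regularity depends only on the marginal laws. Under Assumption 3, we may therefore replace $P_X$ by the product of its marginals. We do so in the proofs of Lemmas 1 and 2, treating the $X_i$ as independent.

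### A.1. Proof of Theorem 1

We use the following description of the additive functions in a σ-field with a regular generating pair. It is proved in Appendix A.1.1.

**Lemma 1.** *Suppose Assumption 3 holds, $(B,\phi)$ is regular, and $\sum_if_i(X_i)$ is $\sigma_{B,\phi}$-measurable. Then each $f_i(X_i)$ is a function of $\phi_i(X_i)$. Moreover, there is $a\in\operatorname{span}(B)$ such that $f_j(X_j)-a_j\phi_j(X_j)$ is constant for every $j\notin\mathcal I_B$.*

In all three models, Bayes' formula gives $P_{X|Y}(\cdot\mid y)\ll P_X$, so Assumption 1 holds. For each $i$, the conditional supports in Assumption 2 coincide in (a) and (b), and all contain $0$ in (c). In each model the central σ-field is generated by the regression function.

**(a)** The regression function is $\mathcal G_1$-measurable. It is also the reciprocal of the sum of the two ratios that define $\mathcal G_2$. Hence both σ-fields are sufficient. They have the generating pairs

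$$\begin{aligned}
B&=(e_1,\ e_2+e_3),&\phi(X)&=(X_1^2,\ 2+\sin X_2,\ X_3^2,\ 0,\dots,0)^T,\\
C&=(e_2-e_1,\ e_3-e_1),&\psi(X)&=(\log X_1^2,\ \log(2+\sin X_2),\ \log X_3^2,\ 0,\dots,0)^T.
\end{aligned}$$

Each of the six nonzero entries has an interval as its support and a density that is positive almost everywhere on it. Thus both pairs are regular. Assumption 3 holds, $\mathcal I_B=\{1\}$, and $\mathcal I_C=\varnothing$.

Let $\sum_if_i(X_i)$ be measurable with respect to both σ-fields. Lemma 1 for $(C,\psi)$ gives $f_j=a_j\psi_j+\text{constant}$ for all $j$, with $a_1+a_2+a_3=0$. Lemma 1 for $(B,\phi)$ then shows that $a_j\log\phi_j$ is an affine function of $\phi_j$ for $j=2,3$. The logarithm is strictly concave, so $a_2=a_3=0$, and hence $a_1=0$. The additive function is therefore constant.

Every FSDR σ-field is generated by additive functions. One contained in both $\mathcal G_1$ and $\mathcal G_2$ would thus be trivial, which is impossible because the regression function is nonconstant.

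**(b)** The sets $E_n=\{(n+1,0),(n,1)\}$ are disjoint. For $S\subseteq\mathbb N_0$, let $\mathcal H_S$ have as atoms the sets $E_n$, $n\in S$, and all remaining singletons. These are exactly the sufficient σ-fields, and they decrease strictly as $S$ increases. It suffices to prove that

$$\mathcal H_S\in\mathcal A\iff\mathbb N_0\setminus S\text{ is infinite},$$

since no set is maximal among those with infinite complement.

Suppose $S$ is cofinite and $\mathcal H_S=\sigma_{B,\phi}$. The function $M$ is injective in each variable separately, so $\mathcal K_B=\varnothing$ and both $\phi_i$ are injective. Rank two would force $S=\varnothing$. Hence $\mathcal J_B=\{1,2\}$, and after rescaling we have $\mathcal H_S=\sigma(\phi_1(X_1)+\phi_2(X_2))$. For all large $n$,

$$\phi_1(n+1)-\phi_1(n)=\phi_2(1)-\phi_2(0)\ne0 .$$

The support of $\phi_1(X_1)$ is then an infinite discrete set, and not an interval. Thus $\mathcal H_S\notin\mathcal A$.

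Now suppose $S$ has infinite complement. Joining $n$ to $n+1$ whenever $n\in S$ divides $\mathbb N_0$ into infinitely many blocks, with first elements $n_0<n_1<\cdots$. Choose sequences $(\alpha_k)_{k\ge0}$ and $(\beta_l)_{l\ge2}$, each dense in $\mathbb R$, whose terms together with $1$ are linearly independent over $\mathbb Q$. This can be done inductively, since each step excludes only countably many values. Put

$$\phi_1(n)=\alpha_k+n-n_k\ \text{ on block }k,\qquad \phi_2(0)=0,\quad\phi_2(1)=1,\quad\phi_2(l)=\beta_l\ \ (l\ge2).$$

Both supports equal $\mathbb R$. By linear independence, $\phi_1+\phi_2$ takes the same value at two distinct points exactly when they form some $E_n$ with $n\in S$. Thus $\mathcal H_S\in\mathcal A$.

**(c)** Since $2(3/4)^2>1$, at most one of the nonnegative variables $\rho(X_1),\rho(X_2)$ is nonzero. Therefore

$$\sigma\big(\rho(X_1)-\rho(X_2)\big)=\sigma\big(\rho(X_1),\rho(X_2)\big).$$

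The law of each $\rho(X_j)$ consists of an atom at $0$ and a positive density on $(0,1/4)$. Both displayed generating pairs are thus regular, and their ranks are one and two. They generate the central σ-field, which is consequently the least member of $\mathcal A$. □

#### A.1.1. Proof of Lemma 1

Put $Z=\phi(X)$ and write $\sum_if_i(X_i)$ as a function of $B^TZ$. By Fubini's theorem, we may fix $X_{(-i)}$ at a value for which this identity holds almost surely in $X_i$. This gives $f_i(X_i)=g_i(Z_i)$, with $g_i$ constant for $i\in\mathcal K_B$. If $\mathcal J=\mathcal J_B$ is empty, take $a=0$.

Otherwise, let $\mu_j$ be the law of $Z_j$, and fix the coordinates outside $\mathcal J$ in the same way. By (3), there is a function $h$ such that

$$\sum_{j\in\mathcal J}g_j(z_j)=h(A^Tz)\qquad\text{for }\textstyle\bigotimes_{j\in\mathcal J}\mu_j\text{-almost every }z. \tag{4}$$

Let $D_j$ be the interior of the support of $\mu_j$, and let $D=\prod_{j\in\mathcal J}D_j$. By regularity, (4) remains true when any of the factors $\mu_j$ are replaced by Lebesgue measure on $D_j$. In the rest of this proof, "a.e." refers to Lebesgue measure.

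*Step 1: each $g_j$ is affine a.e.* If $A^T\lambda=0$, then for every $t$,

$$\sum_{k\in\mathcal J}\big[g_k(z_k+t\lambda_k)-g_k(z_k)\big]=0\qquad\text{a.e. on }D\cap(D-t\lambda). \tag{5}$$

This set is a nonempty open box when $t$ is small. Fix $j\in\mathcal J$. Since $e_j\notin\operatorname{span}(A)$, we can choose $\lambda$ with $\lambda_j=1$. Fixing the other coordinates in (5), we obtain for each small $t$ a number $c(t)$ such that

$$g_j(s+t)-g_j(s)=c(t)\qquad\text{for a.e. }s\in D_j\cap(D_j-t).$$

It follows that $c(t+t')=c(t)+c(t')$ for small $t,t'$. Also $c(t)\to0$ as $t\to0$, because $g_j(\cdot+t)\to g_j$ in measure on compact subintervals. Hence $c(t)=a_jt$ near $0$, for some $a_j$.

By Fubini's theorem, $g_j(s)-a_js$ takes equal values at almost every pair of sufficiently close points of $D_j$. Since $D_j$ is connected, $g_j(s)=a_js+b_j$ a.e. on $D_j$. Substituting in (5) gives $a^T\lambda=0$ whenever $A^T\lambda=0$, so $a\in\operatorname{span}(A)$.

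*Step 2: the same identity holds $\mu_j$-almost everywhere.* The expression $a^Tz+\sum_jb_j$ is a function of $A^Tz$. Subtracting it from both sides of (4), we may assume that each $g_j$ vanishes a.e. on $D_j$. Then $h=0$ a.e. on the open convex set $A^TD$. The boundary of this set is null, so $h=0$ a.e. on its closure.

For $\mu_j$-almost every $s$, (4) now gives

$$g_j(s)=h\big(A^T(s,z_{(-j)})\big)\qquad\text{for a.e. }z_{(-j)}\in\textstyle\prod_{k\in\mathcal J\setminus\{j\}}D_k ,$$

and the argument of $h$ lies in that closure. The relation $A^T\lambda=0$ with $\lambda_j=1$ expresses the $j$-th row of $A$ through the other rows. The affine map $z_{(-j)}\mapsto A^T(s,z_{(-j)})$ is therefore surjective, so preimages of null sets are null. Hence $g_j(s)=0$.

Extending $a$ by zeros outside $\mathcal J$ finishes the proof. □

### A.2. Proof of Proposition 2

Let $O$ be the interval on which the density of $X_j$ is positive. The support of $\phi_j(X_j)$ is the closure of the interval $\phi_j(O)$. If $P(\phi_j(X_j)\in N)=0$, then $O\cap\phi_j^{-1}(N)$ is Lebesgue null. A locally Lipschitz function maps null sets to null sets, so $N\cap\phi_j(O)$ is Lebesgue null. □

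### A.3. Proof of Theorem 3

For $c\in\operatorname{span}(C)$, apply Lemma 1 with $f_i=c_i\psi_i$. Each $c_i\psi_i(X_i)$ is a function of $\phi_i(X_i)$, and there is $a\in\operatorname{span}(B)$ such that

$$c_j\psi_j(X_j)-a_j\phi_j(X_j)\text{ is constant for }j\notin\mathcal I_B. \tag{6}$$

For $i\notin\mathcal K_C$, we can choose $c$ with $c_i\ne0$. This gives the inclusion of the univariate σ-fields, and the affine relation when $i\in\mathcal J_B$. Since $\psi_i(X_i)$ is nonconstant, that relation has $u_i\ne0$, and $i\in\mathcal K_B$ is impossible. Thus $\mathcal K_B\subseteq\mathcal K_C$. Put $u_i=1$ for $i\notin\mathcal J_B\setminus\mathcal K_C$.

For arbitrary $c\in\operatorname{span}(C)$, (6) now gives $a_j=u_jc_j$ on $\mathcal J_B$, and both sides vanish on $\mathcal K_B$. Hence $Uc-a\in\mathbb R^{\mathcal I_B}\subseteq\operatorname{span}(B)$, so $Uc\in\operatorname{span}(B)$.

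If both pairs are regular and generate the same σ-field, exchanging them shows that the ranks are equal. Then $\operatorname{span}(UC)=\operatorname{span}(B)$. The partitions agree because $U$ is diagonal and invertible, and the same exchange gives the reverse univariate inclusions. □

### A.4. Proof of Theorem 4

The next lemma, proved in Appendix A.4.1, provides a coarsest transformation of each variable.

**Lemma 2.** *Suppose Assumption 3 holds. For each $i$ there is a function $\tau_i$ with the following property. If $W$ is a vector-valued function of $X_{(-i)}$ and $\sigma(f(X_i),W)$ is sufficient, then $\sigma(\tau_i(X_i))\subseteq\sigma(f(X_i))$, and $\sigma(\tau_i(X_i),W)$ is sufficient.*

**(i)** Let $\mathcal G\in\mathcal A_r$. Among the regular pairs that generate sufficient sub-σ-fields of $\mathcal G$, choose $(B,\phi)$ with $B$ of smallest rank. In (3), replace $\phi_i$ by $\tau_i$ for $i\in\mathcal I_B$, one index at a time, and call the result $\phi^*$. By Lemma 2, $\sigma_{B,\phi^*}$ is sufficient and contained in $\mathcal G$. None of these $\tau_i(X_i)$ is constant, since discarding it would lower the rank. The transformations indexed by $\mathcal J_B$ are unchanged, so $(B,\phi^*)$ is regular.

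Suppose a regular pair $(C,\psi)$ generates a sufficient sub-σ-field of $\sigma_{B,\phi^*}$. Theorem 3 and the choice of $B$ give $\operatorname{span}(UC)=\operatorname{span}(B)$. In particular, the partitions agree. The affine relations in Theorem 3 then yield

$$\sigma_{C,\psi}=\sigma_{B,U^{-1}\psi}=\sigma\big(\psi_i(X_i),\ i\in\mathcal I_B;\ \ A^T\phi_{\mathcal J_B}(X_{\mathcal J_B})\big).$$

By Lemma 2, $\sigma(\tau_i(X_i))\subseteq\sigma(\psi_i(X_i))$ for every $i\in\mathcal I_B$. Hence $\sigma_{C,\psi}=\sigma_{B,\phi^*}$, which proves minimality. Taking $\mathcal G=\sigma(X)$ gives a minimal member of the lowest dimension.

**(ii)** A least member is sufficient and is generated by additive functions measurable with respect to every member. The condition is therefore necessary.

Conversely, assume the condition. Let $\sigma_{B,\phi}$ be a minimal member and $\sigma_{C,\psi}$ any member, both with regular pairs. Call a variable *common* if it is measurable with respect to both. Put $\mathcal I=\mathcal I_B\cap\mathcal I_C$ and $\mathcal J=\mathcal J_B\cup\mathcal J_C$. Every other index lies in $\mathcal K_B\cup\mathcal K_C$.

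For $i\in\mathcal I$, let $\chi_i(X_i)$ generate $\sigma(\phi_i(X_i))\cap\sigma(\psi_i(X_i))$. Set $\chi_j=\phi_j$ on $\mathcal J_B$, $\chi_j=\psi_j$ on $\mathcal J_C\setminus\mathcal J_B$, and $\chi_k=0$ elsewhere. By Lemma 1, every common additive function has the form

$$\sum_{i\in\mathcal I}g_i(\chi_i(X_i))+\sum_{j\in\mathcal J}a_j\chi_j(X_j)+\text{constant}.$$

Each $\chi_i(X_i)$ with $i\in\mathcal I$ is common, so the second sum is common as well. The common additive functions therefore generate $\sigma_{B',\chi}$, where

$$\operatorname{span}(B')=\{a\in\mathbb R^{\mathcal I\cup\mathcal J}:a^T\chi(X)\text{ is common}\}.$$

This space contains $\mathbb R^{\mathcal I}$, so $\mathcal J_{B'}\subseteq\mathcal J$, and the pair is regular once constant transformations are discarded. By the assumed condition, $\sigma_{B',\chi}\in\mathcal A_r$. Minimality now gives $\sigma_{B,\phi}=\sigma_{B',\chi}\subseteq\sigma_{C,\psi}$. Thus $\sigma_{B,\phi}$ is least. □

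#### A.4.1. Proof of Lemma 2

For each box $R\subseteq\mathbb R^{p-1}$ with rational endpoints, put

$$t_R(s)=E\big[m(s,X_{(-i)})\,I(X_{(-i)}\in R)\big].$$

Choose $\tau_i(X_i)$ to generate the same σ-field as the variables $t_R(X_i)$.

Let $W=w(X_{(-i)})$, and suppose $\sigma(f(X_i),W)$ is sufficient. By (2), $m(X)=h(f(X_i),W)$ for some bounded $h$. By Fubini's theorem, each $t_R(X_i)$ is a function of $f(X_i)$. This proves the inclusion.

Let $\kappa$ be a regular conditional distribution of $X_i$ given $\tau_i(X_i)$, and define

$$\bar m(x)=\int h\big(f(s),w(x_{(-i)})\big)\,\kappa\big(ds\mid\tau_i(x_i)\big).$$

For $P_{X_i}$-almost every $x_i$, simultaneously for the countably many boxes $R$,

$$E\big[\bar m(x_i,X_{(-i)})\,I(X_{(-i)}\in R)\big]=\int t_R(s)\,\kappa\big(ds\mid\tau_i(x_i)\big)=t_R(x_i).$$

The last equality holds because $t_R(X_i)$ is a function of $\tau_i(X_i)$. Integrals over these boxes determine a bounded function almost everywhere, so $\bar m(X)=m(X)$. Thus $m(X)$ is a function of $(\tau_i(X_i),W)$, and (2) gives sufficiency. □

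## References

[1] Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.

[2] Guo, H., Hou, L. and Zhu, Y. (2022). Minimal σ-field for flexible sufficient dimension reduction. *Electronic Journal of Statistics* **16** 1997–2032.

[3] Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. *The Annals of Statistics* **41** 221–249.

[4] Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86** 316–327.

[5] Radó, F. and Baker, J. A. (1987). Pexider's equation and aggregation of allocations. *Aequationes Mathematicae* **32** 227–239.

[6] Vershik, A. and Haböck, U. (2015). On the classification problem of matrix distributions of measurable functions in several variables. arXiv:1512.06760.

[7] Wang, T., Guo, X., Xu, P. and Zhu, L. (2014). Transformed sufficient dimension reduction. arXiv:1401.0267.

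[8] Wang, T. and Zhu, L. (2018). Flexible dimension reduction in regression. *Statistica Sinica* **28** 1009–1029.

[9] Zeng, K. A. and Bura, E. (2026). Learning sufficient low-dimensional structures through conditional optimal transport. arXiv:2607.18861.
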